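# A Short Proof of Near-Optimal Decentralized Nonconvex Optimization with Heavy-Tailed Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang, Liu and Luo showed that normalized stochastic gradient descent with Pull-Diag gradient tracking has optimal sample complexity and near-optimal communication complexity over row-stochastic networks with heavy-tailed noise. We give a short, self-contained proof of their theorem, for the same algorithm and assumptions and with no additional logarithmic factor. One induction shows that every agent tracks the global gradient about as well as a centralized minibatch does, and the single-machine descent argument then applies. The same proof covers their result for undirected networks.

## 1 Introduction

We consider $n$ agents that cooperate over a directed network to solve

$$
\min_{x\in\mathbb R^d} f(x):=\frac1n\sum_{i=1}^n f_i(x). \tag{1}
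$$

Each $f_i$ is smooth and possibly nonconvex, and the local functions may differ arbitrarily. Agent $i$ sees only stochastic gradients of $f_i$, whose noise has a finite $p$-th moment for some $p\in(1,2]$.

Wang, Liu and Luo [1] introduced the method DNSGD-PD for this problem. Their main theorem says that it gives every agent an $\epsilon$-stationary point using

$$
\mathcal O\Big(L\sigma^{\frac p{p-1}}\epsilon^{-\frac{3p-2}{p-1}}\Delta\Big)\ \text{samples}\qquad\text{and}\qquad \tilde{\mathcal O}\Big(\frac{L\Delta}{(1-\beta)\epsilon^2}\Big)\ \text{communication rounds}.
$$

Here $L$, $\sigma$, $\Delta$ and $1-\beta$ measure smoothness, noise, initial suboptimality and connectivity. Their proof derives Frobenius-norm recursions for two consensus errors and balances them against the objective in a Lyapunov function.

We replace that argument with a shorter one, based on two observations.

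- **Gossip errors should be measured relative to the equilibrium weights.** One entrywise inequality then controls both the mixing and the Pull-Diag correction. The correction cancels the weights, so the skewness of the network appears in no later estimate.
- **Tracking can be analyzed before descent.** Normalization makes the iterates move slowly and stay together on every sample path. The tracking error therefore has a bound that involves neither the objective value nor the current gradient, and no Lyapunov function is needed.

Table 1 compares the two proofs. Ours also avoids three steps of the original that are not valid as written; see Section 5.

**Table 1.** What each proof of the main theorem uses, beyond textbook facts.

| | Wang, Liu and Luo [1] | This paper |
|---|---|---|
| Auxiliary statements | 12 | 5 |
| Lemmas imported from other papers | 3 | 0 |
| Quantity that is telescoped | three-term Lyapunov function | the objective $f$ |
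| Use of the skewness $\kappa$ | throughout | Proposition 1 only |
| Extension to undirected networks | four more lemmas and a second Lyapunov function | one mixing estimate |

## 2 Related Work

The Pull-Diag correction is due to Mai and Abed [3]. Liang et al. [2] combined it with gradient tracking and repeated gossip under bounded variance. The weighted average $w_t$ and the conservation identity (6) below are standard in this line of work and also appear in [1]. Viewing a method with repeated gossip as an inexact centralized method is an established idea [11, 12].

On one machine, normalized SGD was analyzed by Cutkosky and Mehta [4], and under heavy tails by Hübler et al. [5] and Liu and Zhou [6]. Our final descent step is the argument of [5]. Li et al. [7] observed that normalization bounds the consensus error by the step size; our Lemma 1, like [1, Lemma 3], is a version of their observation. Yu et al. [8] and Armacki et al. [10] treat heavy tails with other algorithms, but they require doubly stochastic matrices. We know of no other proof of the theorem of [1].

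Our two general tools are classical, and we include their proofs. The mixing estimate bounds the relative pointwise distance of Sinclair and Jerrum [13], using singular values as in Fill [14]. The noise estimate is a first-moment inequality of von Bahr–Esseen type [15]. Our contribution is the way these tools combine in Lemmas 2 and 3.

## 3 Preliminaries

This section fixes the notation and recalls the setting of [1].

### 3.1 Notations

We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_2$ for the spectral norm and $\mathbf 1$ for the all-ones vector. Sums over $i$ or $j$ run over $[n]=\{1,\dots,n\}$ unless stated otherwise. We set $v/\|v\|=0$ when $v=0$.

### 3.2 Problem Setting

**Assumption 1.** The mixing matrix $A=[a_{ij}]\in\mathbb R^{n\times n}$ is nonnegative, has a positive diagonal and satisfies $A\mathbf 1=\mathbf 1$. Its positive entries form a strongly connected graph.

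By the Perron–Frobenius theorem, there is a unique positive probability vector $\pi$ with $\pi^\top A=\pi^\top$. With $\Pi=\operatorname{diag}(\pi)$, define

$$
\beta:=\big\|\Pi^{1/2}(A-\mathbf 1\pi^\top)\Pi^{-1/2}\big\|_2,\qquad \kappa:=\frac{\max_i\pi_i}{\min_i\pi_i}.
$$

We have $\beta<1$, because under Assumption 1 Jensen's inequality $\sum_i\pi_i(Az)_i^2\le\sum_j\pi_jz_j^2$ is strict for every nonconstant $z$. One communication round is one multiplication by $A$.

**Assumption 2.** Every $\nabla f_i$ is $L$-Lipschitz, and $f^*:=\inf f>-\infty$.

**Assumption 3.** Given $x$, agent $i$ can draw a fresh independent sample $\xi_i\sim\mathcal D_i$ and compute $\nabla F_i(x;\xi_i)$. For some $\sigma>0$ and $p\in(1,2]$,

$$
\mathbb E\,\nabla F_i(x;\xi_i)=\nabla f_i(x),\qquad \mathbb E\|\nabla F_i(x;\xi_i)-\nabla f_i(x)\|^p\le\sigma^p .
$$

For the common starting point $\bar x_0$, put

$$
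\Delta:=f(\bar x_0)-f^*,\qquad \Gamma:=\frac1n\sum_j\|\nabla f_j(\bar x_0)\|.
$$

We assume $\Delta>0$, since otherwise $\bar x_0$ already solves (1).

## 4 The Algorithm and Main Results

Algorithm 1 is the method of [1], written agent by agent. As in their theorem, the number $\hat K$ of initial gossip steps equals $K$. We omit their last tracker update, which does not affect the output.

> **Algorithm 1 (DNSGD-PD [1]).**
>
> Set $W=A^K$, $D_{t,i}=[A^{(t+1)K}]_{ii}$, $x_{0,i}=\bar x_0$ and $v_{-1,i}=y_{-1,i}=0$.
>
> For $t=0,\dots,T-1$, each agent $i$ computes:
>
> 1. $g_{t,i}=\frac1b\sum_{k=1}^b\nabla F_i(x_{t,i};\xi_{t,i,k})$ and $y_{t,i}=g_{t,i}/D_{t,i}$;
> 2. $v_{t,i}=\sum_jW_{ij}(v_{t-1,j}+y_{t,j}-y_{t-1,j})$ and $u_{t,i}=v_{t,i}/\|v_{t,i}\|$;
> 3. $x_{t+1,i}=\sum_jW_{ij}(x_{t,j}-\eta u_{t,j})$.
>
> Agent $i$ outputs $\hat x_i$, drawn uniformly from $x_{0,i},\dots,x_{T-1,i}$.

Throughout the analysis, $\delta$ is a positive number satisfying

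$$
n\kappa\beta^K\le\delta\le\frac1{8n}. \tag{2}
$$

Apart from $W\mathbf 1=\mathbf 1$ and $\pi^\top W=\pi^\top$, we need only the following fact about the network.

**Proposition 1.** *Under Assumption 1 and (2), for all $i,j\in[n]$ and $t\ge0$,*

$$
|W_{ij}-\pi_j|\le\delta\pi_j\qquad\text{and}\qquad |D_{t,j}-\pi_j|\le\delta^{t+1}\pi_j. \tag{3}
$$

*Consequently, for all vectors $z_1,\dots,z_n$ and $c$,*

$$
\Big\|\sum_jW_{ij}z_j-\sum_j\pi_jz_j\Big\|\le\delta\sum_j\pi_j\|z_j-c\|. \tag{4}
$$

We follow the weighted average $w_t:=\sum_j\pi_jx_{t,j}$. The first lemma holds on every sample path, however inaccurate the directions are.

**Lemma 1.** *Under Assumption 1 and (2), for all $t$ and $i$,*

$$
w_{t+1}=w_t-\eta\sum_j\pi_ju_{t,j},\qquad \|w_{t+1}-w_t\|\le\eta,\qquad \|x_{t,i}-w_t\|\le\eta .
$$

The Pull-Diag correction makes $\pi_jy_{t,j}$ an estimate of $\nabla f_j(w_t)$. We denote its error, and the level at which we will bound it, by

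$$
e_{t,j}:=\pi_jy_{t,j}-\nabla f_j(w_t),\qquad a_t:=\frac{4\sigma}{(nb)^{1-1/p}}+3L\eta+\frac{2\delta\Gamma}{2^{t}} .
$$

The first term of $a_t$ is the error scale of a centralized minibatch of size $nb$, which accounts for the linear speedup.

**Lemma 2.** *Under Assumptions 1–3 and (2), for all $t$ and all $S\subseteq[n]$,*

$$
\mathbb E\Big\|\sum_{j\in S}e_{t,j}\Big\|\le na_t .
$$

The key step is that gradient tracking loses at most a factor of two against this bound, at every agent and every iteration.

**Lemma 3.** *Under Assumptions 1–3 and (2), for all $t$ and $i$,*

$$
\mathbb E\|v_{t,i}-n\nabla f(w_t)\|\le2na_t .
$$

The single-machine descent argument now gives [1, Theorem 1], with explicit parameters.

**Theorem 1.** *Let Assumptions 1–3 hold and let $\epsilon>0$. Put*

$$
\eta=\frac{\epsilon}{64L},\qquad T=\Big\lceil\frac{256L\Delta}{\epsilon^2}\Big\rceil,\qquad b=\Big\lceil\frac1n\Big(\frac{64\sigma}{\epsilon}\Big)^{\frac p{p-1}}\Big\rceil,\qquad \delta=\Big(8n+\frac{\epsilon\Gamma}{L\Delta}\Big)^{-1}, \tag{5}
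$$

*and $K=\lceil\ln(n\kappa/\delta)/(1-\beta)\rceil=\tilde\Theta(1/(1-\beta))$. Then Algorithm 1 satisfies*

$$
\mathbb E\|\nabla f(\hat x_i)\|\le\epsilon\qquad\text{for every } i\in[n].
$$

*It uses $nbT$ samples and at most $3KT$ communication rounds. For $\epsilon^2=\mathcal O(L\Delta)$ and $n=\mathcal O((\sigma/\epsilon)^{p/(p-1)})$, these counts are*

$$
\mathcal O\Big(L\sigma^{\frac p{p-1}}\epsilon^{-\frac{3p-2}{p-1}}\Delta\Big)\qquad\text{and}\qquad\tilde{\mathcal O}\Big(\frac{L\Delta}{(1-\beta)\epsilon^2}\Big).
$$

The last two conditions say only that rounding does not change the order of $T$ and $b$. They are implicit in [1], where these positive integers are set to $\Theta(L\Delta\epsilon^{-2})$ and $\Theta(n^{-1}(\sigma/\epsilon)^{p/(p-1)})$. As in [1], the constant in the sample bound depends on $p$.

## 5 The Optimality and Discussion

As explained in [1, Section 5], the sample bound matches the lower bound of [6], and the communication bound matches that of [2] up to logarithms. Our proof gives

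$$
K=\mathcal O\left(\frac{\ln(2n\kappa)+\ln\big(1+\epsilon\Gamma/(L\Delta)\big)}{1-\beta}\right).
$$

This is at most a constant times the common value $\hat K=K$ required by the proof in [1]. In particular, there is no $\ln(1/\epsilon)$ factor: once $\epsilon\Gamma\le L\Delta$, we have $K\le\lceil\ln(9n^2\kappa)/(1-\beta)\rceil$.

**Remark 1.** Some dependence on the initial local gradients, which is also present in the choice of $\hat K$ in [1], is unavoidable for this algorithm. Take exact gradients, $\bar x_0=1$, and

$$
A=\frac14\begin{pmatrix}3&1\\1&3\end{pmatrix},\qquad f_1(x)=\frac{x^2}2+Mx,\qquad f_2(x)=\frac{x^2}2-Mx.
$$

Fix $\eta,K,T$ and let $M\to\infty$, which leaves $L$ and $\Delta$ unchanged. The iterates stay bounded, so $(v_{t,1},v_{t,2})=\alpha_tM(1,-1)+\mathcal O(1)$, where

$$
\alpha_0=2^{-K}D_{0,1}^{-1},\qquad \alpha_t=2^{-K}\big(\alpha_{t-1}+D_{t,1}^{-1}-D_{t-1,1}^{-1}\big).
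$$

Every $\alpha_t$ is positive, because $D_{t,1}=(1+2^{-(t+1)K})/2$ decreases in $t$. For large $M$, the two normalized directions therefore cancel and $w_t=1$ for all $t<T$. Hence some agent has $\mathbb E|f'(\hat x_i)|\ge1$.

**Remark 2.** The proofs of Lemmas 2 and 4 in [1] replace $(\sum_j\|\nabla f_j(w)\|^2)^{1/2}$ by $\sqrt n\|\nabla f(w)\|$. This fails for heterogeneous functions, as the example above shows at $w=0$. The same proofs exchange an expectation with a maximum over agents, and the first also uses a first-moment estimate to bound a $p$-th moment. Our argument needs none of these steps, so it confirms that their theorem is correct.

## 6 Results for Undirected Networks

For undirected networks, [1] strengthens the condition on the mixing matrix.

**Assumption 4.** The matrix $A$ satisfies Assumption 1 and is symmetric and positive semidefinite.

Now $\pi=\mathbf 1/n$. The method considered in this case is DNSGD [9]. It is Algorithm 1 with $D_{t,i}=1$ and the accelerated gossip matrix $W=q_K(A)$ of [16], where

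$$
q_{-1}=q_0=1,\qquad q_{k+1}(\lambda)=(1+s^2)\lambda q_k(\lambda)-s^2q_{k-1}(\lambda),\qquad s=\frac{\beta}{1+\sqrt{1-\beta^2}} .
$$

Checking (3) for this matrix is enough to recover [1, Theorem 2].

**Theorem 2.** *Let Assumptions 2–4 hold, and run DNSGD with the parameters (5) and $K=\lceil4\ln(2n/\delta)/\sqrt{1-\beta}\,\rceil$. Then the conclusions of Theorem 1 hold, with communication complexity $\tilde{\mathcal O}(L\Delta(1-\beta)^{-1/2}\epsilon^{-2})$.*

## 7 Conclusion

The guarantees of [1] follow from an entrywise mixing estimate, an induction on the tracking error and the single-machine analysis of normalized SGD. The argument applies to any linear gossip protocol that satisfies $W\mathbf 1=\mathbf 1$, $\pi^\top W=\pi^\top$ and (3), so directed and undirected networks share one proof.

## Appendix A. A Supporting Lemma

**Lemma 4.** *If $z_1,\dots,z_m$ are independent mean-zero random vectors in $\mathbb R^d$ and $p\in[1,2]$, then*

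$$
\mathbb E\Big\|\sum_kz_k\Big\|\le2\Big(\sum_k\mathbb E\|z_k\|^p\Big)^{1/p}.
$$

*Proof.* Take independent copies $z_k'$ and independent uniform signs $s_k$. By Jensen's inequality and the symmetry of $z_k-z_k'$,

$$
\mathbb E\Big\|\sum_kz_k\Big\|\le\mathbb E\Big\|\sum_ks_k(z_k-z_k')\Big\|\le2\,\mathbb E\Big\|\sum_ks_kz_k\Big\|\le2\,\mathbb E\Big(\sum_k\|z_k\|^2\Big)^{1/2}.
$$

The last step is Cauchy–Schwarz over the signs. Now bound the $\ell_2$ norm by the $\ell_p$ norm and apply Jensen's inequality to $x\mapsto x^{1/p}$. ∎

## Appendix B. The Proofs of Results in Section 4

### B.1 The Proof of Proposition 1

For $k\ge1$, the $k$-th power of $\Pi^{1/2}(A-\mathbf 1\pi^\top)\Pi^{-1/2}$ is $\Pi^{1/2}(A^k-\mathbf 1\pi^\top)\Pi^{-1/2}$. Its spectral norm, and hence the absolute value of each entry, is at most $\beta^k$. Since $\min_i\pi_i\ge1/(n\kappa)$,

$$
\big|[A^k]_{ij}-\pi_j\big|\le\frac{\beta^k\pi_j}{\sqrt{\pi_i\pi_j}}\le n\kappa\beta^k\pi_j .
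$$

For $k=mK$ with $m\ge1$, we have $n\kappa\beta^k\le(n\kappa\beta^K)^m\le\delta^m$, which proves (3). The vector on the left of (4) equals $\sum_j(W_{ij}-\pi_j)(z_j-c)$, so (4) follows from (3). ∎

### B.2 The Proof of Lemma 1

The formula for $w_{t+1}$ follows from $\pi^\top W=\pi^\top$. It gives $\|w_{t+1}-w_t\|\le\eta$ because $\|u_{t,j}\|\le1$.

The last claim is trivial at $t=0$. If it holds at $t$, then (4) with $z_j=x_{t,j}-\eta u_{t,j}$ and $c=w_t$ gives $\|x_{t+1,i}-w_{t+1}\|\le2\delta\eta\le\eta$. ∎

### B.3 The Proof of Lemma 2

Fix $t$ and put $r_j=\pi_j/D_{t,j}$. By (3), $|1/r_j-1|\le\delta^{t+1}\le\frac12$, so $0<r_j\le2$ and $|r_j-1|\le2\delta\,2^{-t}$. Write

$$
e_{t,j}=r_j\big(g_{t,j}-\nabla f_j(x_{t,j})\big)+r_j\big(\nabla f_j(x_{t,j})-\nabla f_j(w_t)\big)+(r_j-1)\nabla f_j(w_t).
$$

Condition on the samples drawn before iteration $t$. The first terms, summed over $j\in S$, then form a sum of at most $nb$ independent mean-zero vectors, each with $p$-th moment at most $(2\sigma/b)^p$. By Lemma 4, this sum has expected norm at most

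$$
2(nb)^{1/p}\,\frac{2\sigma}b=\frac{4n\sigma}{(nb)^{1-1/p}}.
$$

By Lemma 1, the second term has norm at most $2L\eta$. The same lemma gives $\|w_t-\bar x_0\|\le t\eta$, so the third has norm at most

$$
2\delta\,2^{-t}\big(\|\nabla f_j(\bar x_0)\|+tL\eta\big)\le2\delta\,2^{-t}\|\nabla f_j(\bar x_0)\|+L\eta .
$$

Summing the last two bounds over $j\in S$ and adding the first gives at most $na_t$. ∎

### B.4 The Proof of Lemma 3

Put $z_j=v_{t-1,j}+y_{t,j}-y_{t-1,j}$, so that $v_{t,i}=\sum_jW_{ij}z_j$. Since $\pi^\top W=\pi^\top$, the sum $\sum_j\pi_j(v_{t,j}-y_{t,j})$ does not depend on $t$, and it is zero at $t=-1$. Thus

$$
\sum_j\pi_jz_j=\sum_j\pi_jy_{t,j}=n\nabla f(w_t)+\sum_je_{t,j}. \tag{6}
$$

By (4), (6) and Lemma 2 with $S=[n]$, every random vector $c$ satisfies

$$
\mathbb E\|v_{t,i}-n\nabla f(w_t)\|\le na_t+\delta R,\qquad\text{where } R:=\sum_j\mathbb E\|\pi_j(z_j-c)\| .
$$

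We argue by induction on $t$. It suffices to choose $c$ with $\delta R\le na_t$. Below we use Lemma 2 with $S=\{j\}$, together with $\delta\le1/(8n)$.

For $t=0$, take $c=0$. Then $\pi_jz_j=\nabla f_j(\bar x_0)+e_{0,j}$, and

$$
\delta R\le\delta n\Gamma+\delta n^2a_0\le\frac{na_0}2+\frac{na_0}8\le na_0 .
$$

For $t\ge1$, take $c=n\nabla f(w_{t-1})$. Then

$$
\pi_j(z_j-c)=\pi_j\big(v_{t-1,j}-n\nabla f(w_{t-1})\big)+\big(\nabla f_j(w_t)-\nabla f_j(w_{t-1})\big)+e_{t,j}-e_{t-1,j}.
$$

Apply the induction hypothesis to the first term, Lemma 1 to the second and Lemma 2 to the last two. Since $a_{t-1}\le2a_t$ and $L\eta\le a_t$,

$$
R\le2na_{t-1}+nL\eta+n^2(a_t+a_{t-1})\le(5n+3n^2)a_t\le8n^2a_t .
$$

Hence $\delta R\le na_t$. ∎

### B.5 The Proof of Theorem 1

Condition (2) holds because $\beta^K\le e^{-(1-\beta)K}\le\delta/(n\kappa)$. For any vectors $h,v$ and $u=v/\|v\|$,

$$
\langle h,u\rangle=\|v\|+\langle h-v,u\rangle\ge\|h\|-2\|h-v\| .
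$$

Taking $h=\nabla f(w_t)$ and $v=v_{t,j}/n$, Lemma 3 gives

$$
\mathbb E\langle\nabla f(w_t),u_{t,j}\rangle\ge\mathbb E\|\nabla f(w_t)\|-4a_t.
$$

By Lemma 1 and the $L$-smoothness of $f$,

$$
\mathbb Ef(w_{t+1})\le\mathbb Ef(w_t)-\eta\,\mathbb E\|\nabla f(w_t)\|+4\eta a_t+\frac{L\eta^2}2 .
$$

These expectations are finite because $\|w_t-\bar x_0\|\le t\eta$. Sum over $t<T$, and use $f(w_T)\ge f^*$ and $\|\nabla f(x_{t,i})\|\le\|\nabla f(w_t)\|+L\eta$. For every $i$, this gives

$$
\mathbb E\|\nabla f(\hat x_i)\|\le\frac{\Delta}{\eta T}+\frac{3L\eta}2+\frac4T\sum_{t<T}a_t\le\frac{\Delta}{\eta T}+16L\eta+\frac{16\sigma}{(nb)^{1-1/p}}+\frac{16\delta\Gamma}T .
$$

With the parameters (5), each of the four terms on the right is at most $\epsilon/4$. For the last one, use $\delta\Gamma\le L\Delta/\epsilon$.

Each iteration draws $nb$ samples. It spends $K$ rounds on the trackers, $K$ on the iterates and $K$ on advancing the rows of $A^{tK}$ to $A^{(t+1)K}$, which supplies $D_{t,i}$. The totals are $nbT$ and $3KT$, and substituting the parameters gives the stated orders. ∎

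## Appendix C. The Proof of Results in Section 6

### C.1 The Proof of Theorem 2

Replacing $D_{t,i}=1$ by $D_{t,i}=1/n=\pi_i$ multiplies every $v_{t,i}$ by $n$ and leaves the iterates unchanged. After this replacement, the second inequality of (3) is trivial. Since $q_K(1)=1$, we also have $W\mathbf 1=\mathbf 1$ and $\pi^\top W=\pi^\top$.

It remains to check the first inequality of (3). If $\beta=0$, then $W=\mathbf 1\mathbf 1^\top/n$ and there is nothing to prove. Otherwise, write each eigenvalue of $A$ on $\mathbf 1^\perp$ as $\lambda=\beta\cos\varphi$ with $\varphi\in[0,\pi/2]$. Since $(1+s^2)\beta=2s$, the recurrence has the solution

$$
q_k(\lambda)=s^k\Big(\cos k\varphi-\tan\frac\varphi2\,\sin k\varphi+(1-s)\frac{\sin k\varphi}{\sin\varphi}\Big),
$$

understood by continuity at $\varphi=0$. With $\tau=(1-s)K$, this gives

$$
|q_K(\lambda)|\le(2+\tau)e^{-\tau}\le2e^{-\tau/2}.
$$

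Moreover $s\le1/(1+\sqrt{1-\beta})$, so $1-s\ge\sqrt{1-\beta}/2$. Therefore

$$
\Big|W_{ij}-\frac1n\Big|\le\Big\|W-\frac1n\mathbf 1\mathbf 1^\top\Big\|_2\le2e^{-K\sqrt{1-\beta}/4}\le\frac\delta n .
$$

Thus (3) and (4) hold. The lower bound on $\delta$ in (2) was used only to prove (3), so the arguments of Appendices B.2–B.5 apply. ∎
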